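# Multiple-Arm Identification with Nearly Instance-Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider choosing $K$ of $n$ stochastic arms so that, with probability $1-\delta$, their average mean is within $\epsilon$ of the best possible. Chen, Chen, Zhang and Zhou (2017) solved this problem with $O(H_{\rm old}(\log\epsilon^{-1}+\log\delta^{-1}))$ pulls, where $H_{\rm old}$ depends on the instance. We give an algorithm that uses $O(H\log\epsilon^{-1}+V\log\delta^{-1})$ pulls in expectation, where $V\le H\le H_{\rm old}$ and $V$ can be smaller by a factor of $K$. We also prove a finer upper bound, and a lower bound that holds for every Gaussian instance. Together they place the algorithm within a factor $O(\log\log\epsilon^{-1})$ of the best algorithm tailored to the instance at tolerance $c\epsilon$, for an absolute constant $c$. The order of this factor is optimal.

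## 1 Introduction

A platform that assembles a team of annotators, or a firm that shortlists product designs, learns the quality of each candidate through noisy and costly trials. Often only the average quality of the chosen group matters. A few poor choices are then acceptable, and a good procedure should use this freedom to save trials.

Formally, there are $n$ arms with unknown means $\theta_1\ge\dots\ge\theta_n$, presented in an unknown order. Each pull returns an independent 1-sub-Gaussian reward. This covers both rewards in $[0,1]$ and unit-variance Gaussians. For a set $T$ of $K$ arms, let
$$R(T)=\sum_{i\le K}\theta_i-\sum_{i\in T}\theta_i,\qquad B=\epsilon K .$$
We call $T$ *good* if $R(T)\le B$, that is, if its *aggregate regret* $R(T)/K$ is at most $\epsilon$. An algorithm is *$(\epsilon,\delta)$-correct* if, for all real means, it outputs a set that is not good with probability at most $\delta$.

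Zhou, Chen and Li [19] introduced this problem and found its worst-case complexity, $\Theta(n\epsilon^{-2}(1+K^{-1}\log\delta^{-1}))$. Chen, Chen, Zhang and Zhou [4] proved the instance-dependent bound quoted in the abstract. Their lower bound covers one family of instances, so it does not say how many pulls a given instance needs. We answer that question up to a doubly logarithmic factor and a constant rescaling of $\epsilon$.

### 1.1 Summary of Main Results

Sample bounds are stated for means in $[0,1]$, $\epsilon\le 1/2$, $\delta\le0.01$ and $B\le\min\{K,n-K\}$. For larger $B$ every set is good. Put $L=\lceil\log_{3/2}(8/\epsilon)\rceil$ and $\Lambda=\ln L$, so $\Lambda$ has order $\log\log\epsilon^{-1}$.

Let $I^+=\{1,\dots,K\}$ be the *top* arms and $I^-$ the remaining *bottom* arms. The usual gaps are $\Delta_i=\theta_i-\theta_{K+1}$ on $I^+$ and $\Delta_i=\theta_K-\theta_i$ on $I^-$. With $g_m=\theta_{K+1-m}-\theta_{K+m}$, define
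$$w=\min_{1\le m\le \min\{K,n-K\}}\max\{B/m,\ g_m\},\qquad t=\lceil B/w\rceil,$$
$$d_i=\max\{\Delta_i,w\},\qquad \omega_i=\min\{1,d_i/B\}.$$
The *weight* $\omega_i$ is roughly the share of the regret budget spent by misplacing arm $i$. Our first two hardness parameters are
$$H=\sum_i d_i^{-2},\qquad V=\sum_i\omega_i\,d_i^{-2}.$$

The third parameter looks at each scale $s\ge w$. Let
$$H^\pm(s)=\sum_{i\in I^\pm}\max\{d_i,s\}^{-2},\qquad W^\pm(s)=\sum_{i\in I^\pm:\ d_i\le s}\omega_i ,$$
and write $H(s)=H^+(s)+H^-(s)$ and $W_0^\pm=W^\pm(10w)$. For an absolute constant $C_0$ fixed in Section 5, set $G=n+V+G_1+G_2$, where
$$G_1=\max_\pm\ \sup_{s\ge w}\big(H^\pm(s)\ln W^\mp(s)-C_0H(s)\big)_+ ,$$
$$G_2=\max_\pm\ \sup_{s:\ W^\pm(s)\ge C_0W_0^\pm}\Big(\frac{H(s)}{W_0^\pm}+\frac t{s^2}\ln\frac{W^\pm(s)}{W_0^\pm}\Big).$$
An empty supremum is zero. We write $G_{\epsilon'}$ for the value of $G$ at tolerance $\epsilon'$.

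Informally, $V$ is the cost of verifying a good set. The term $G_1$ is the cost of keeping many arms on the correct side at once, and $G_2$ is the cost of picking a few acceptable arms from a large supply.

**Theorem 1.** *There are an absolute constant $c\in(0,1)$ and an $(\epsilon,\delta)$-correct algorithm whose expected number of pulls is $O(\Phi)$, where*
$$\Phi=\min\{\Lambda G_{c\epsilon},\,LH\}+V\ln\delta^{-1}+\Lambda\min\{H,\,V\ln\delta^{-1}\}.$$

To define the benchmark, run an algorithm on unit-variance Gaussian arms with means $\theta$, and average its expected number of pulls over all orderings of the arms. Let $\mathrm{OPT}(\theta,\epsilon,\delta)$ be the infimum of this average over algorithms that are $(\epsilon,\delta)$-correct on unit-variance Gaussian arms with arbitrary real means. These algorithms may be designed with $\theta$ in mind.

**Theorem 2.** *For every $\theta$, $\ \mathrm{OPT}(\theta,\epsilon,\delta)=\Omega(G+V\ln\delta^{-1})$.*

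**Corollary 3.** *The expected number of pulls in Theorem 1 is*

1. $O(H\log\epsilon^{-1}+V\log\delta^{-1})$;
2. $O(\Lambda\cdot\mathrm{OPT}(\theta,c\epsilon,\delta))$;
3. $O(\Lambda\cdot(\mathrm{OPT}(\theta,\epsilon,\delta)+H))$;
4. $O(\mathrm{OPT}(\theta,\epsilon,\delta))$ *whenever* $\ln\delta^{-1}\ge LH/V$.

The corollary follows directly from the two theorems and Lemma 5 below. The factor $\Lambda$ in part 2 cannot be reduced.

**Proposition 4.** *Let $n=2$, $K=1$ and $\delta=0.01$. Every $(\epsilon,\delta)$-correct algorithm uses $\Omega(\Lambda\cdot\mathrm{OPT}(\theta,c\epsilon,\delta))$ expected pulls on some Gaussian instance $\theta$.*

### 1.2 Comparison with Related Work

The best instance-dependent bound we know for aggregate regret is that of [4], which improved on [7]. Let $t_0<K$ be the largest integer with $t_0\max\{\Delta_{K-t_0},\Delta_{K+t_0+1}\}\le B$, and let $\Psi$ be the smaller of these two gaps. The parameter of [4] is $H_{\rm old}=\sum_i\max\{\Delta_i,\Psi,\epsilon\}^{-2}$.

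**Lemma 5.** *We have $V\le H\le H_{\rm old}$. Replacing $\epsilon$ by $c\epsilon$, for a constant $c<1$, changes $H$ and $V$ by constant factors, and $G_{c\epsilon}=O(G+H)$.*

*Proof.* If $m\le t_0$ then $B/m\ge\Psi$, and if $m>t_0$ then $g_m\ge\Psi$. Also $B/m\ge\epsilon$. Hence $w\ge\max\{\Psi,\epsilon\}$, which gives the first claim.

Rescaling multiplies $w$ and each $d_i$ by a factor in $[c,1]$, which gives the second claim. It also shows that the new values of $H^\pm(s)$ and $W^\pm(s)$ are at most $c^{-2}H^\pm(s')$ and $c^{-1}W^\pm(s')$, where $s'=\max\{s,w\}$. So the new $H^\pm(s)\ln W^\mp(s)$ is $O(G+H)$. This bounds the new $G_1$. It bounds the new $G_2$ as well, because $W_0^\pm\ge1$ and $t/s^2\le H^\pm(s)$ at every tolerance, by (2) below. ∎

The table evaluates the bounds for $K=n/2\ge1/\epsilon$ and small $\epsilon$. The bound of [19] is $\epsilon^{-2}(n+\log\delta^{-1})$ in every row.

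| Means | Orders of $w,\ V,\ G$ | Bound of [4] | Theorem 1 |
|---|---|---|---|
| half $0.7$, half $0.3$ | $1,\ \epsilon^{-1},\ nL$ | $n\log\frac1{\epsilon\delta}$ | $nL+\epsilon^{-1}\log\frac1\delta$ |
| $\theta_i=1-i/n$ | $\sqrt\epsilon,\ L/\epsilon,\ n/\sqrt\epsilon$ | $\frac n{\sqrt\epsilon}\log\frac1{\epsilon\delta}$ | $\frac{n\Lambda}{\sqrt\epsilon}+\frac L\epsilon\log\frac1\delta$ |
| all equal | $\epsilon,\ \epsilon^{-2},\ n+\epsilon^{-2}$ | $\frac n{\epsilon^2}\log\frac1{\epsilon\delta}$ | $\Lambda(n+\epsilon^{-2}\log\frac1\delta)$ |

The bound of [4] holds with high probability, while ours holds in expectation. Interleaving the two algorithms gives both guarantees.

For *exact* top-$K$ identification, Chen, Li and Qiao [6] obtained instance optimality up to doubly logarithmic factors. For exact identification with $K=1$, Aronow, Kallus and Lopatto [2] and Yao, Zhao and Zhou [18] recently proved the sharper gap-entropy conjecture. We do not improve on their result in that case. In these problems the answer is unique, whereas ours may have exponentially many correct answers.

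Degenne and Koolen [8] characterize problems with several correct answers through an optimization problem, in the limit $\delta\to0$. Our bounds are explicit and non-asymptotic. Tao et al. [17] treat aggregate errors around a known threshold with a fixed budget. Katz-Samuels and Jamieson [14] study the savings from having many acceptable arms, which is the effect behind $G_2$.

We borrow several ideas.

- Searching at constant confidence and then verifying is Karnin's framework [12]. Stages with growing sample caps are standard; see, for example, [2].
- Our search combines accept/reject schemes [3, 4, 6] with Hoare's partition step [11].
- The routine Track is exponential-gap elimination [13]. The random shifts are in the spirit of precision sampling [1].
- Lemma 14 adapts the clustering argument of [6], and the truncated swap in Lemma 15 is related to [16].
- Proposition 4 is Farrell's argument [10, 5], adapted to our benchmark.

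## 2 Basic Facts and Subroutines

Write $\mu=(\theta_K+\theta_{K+1})/2$, $d(S)=\sum_{i\in S}d_i$ and $\omega(S)=\sum_{i\in S}\omega_i$. Then $R(T)=\sum_{i\in T\triangle I^+}|\theta_i-\mu|$. The *mirror image* of a statement or routine is obtained by reflecting the rewards and exchanging $K$ with $n-K$, keeping $B$ and $L$ fixed. The numbers $C,C_1,C_2,\dots$ are sufficiently large absolute constants, and $C_j$ may depend on those of lower index.

### 2.1 The Structure of Good Sets

The minimizing $m$ in the definition of $w$ is at least $t$, so $g_t\le w$. Thus the arms $K+1-t,\dots,K+t$ all have $d_i=w$. The definitions give
$$\epsilon\le w\le d_i\le1,\qquad |\theta_i-\mu|\le d_i\le|\theta_i-\mu|+w,\qquad \frac1t\le\omega_i\le\frac{2d_i}{tw}. \tag{1}$$
Let $Z=\{i:d_i\le10w\}$ and $z^\pm=|Z\cap I^\pm|\ge t$. Then, for $s\ge w$,
$$V\ge w^{-2},\qquad H^\pm(s)\ge t/s^2,\qquad z^\pm/t\le W_0^\pm\le20z^\pm/t. \tag{2}$$
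The function $H^\pm(s)$ is nonincreasing and $s^2H^\pm(s)$ is nondecreasing. By the minimality of $w$,
$$g_m<w\ \Longrightarrow\ m\le B/w. \tag{3}$$

**Lemma 6.** *Let $T$ be good. Then $|T\setminus I^+|\le2B/w$, $\ d(T\triangle I^+)\le5B$, $\ \omega(T\triangle I^+)\le5$ and $|T\cap Z|\ge z^+/2$. Moreover, $\sum_{i\in T}\max\{d_i,s\}^{-2}\ge H^+(s)/401$ for all $s\ge w$.*

*Proof.* Let $m=|T\setminus I^+|$. Since $g_1+\dots+g_m\le R(T)\le B$, at most $B/w$ of these terms are at least $w$. By (3), at most $B/w$ are smaller. Hence $m\le2B/w$ and $d(T\triangle I^+)\le B+2mw\le5B$, which also bounds the weight.

It follows that at most $t/2$ misplaced arms lie outside $Z$, so $|T\cap Z|\ge z^+-t/2\ge z^+/2$. The last sum is therefore at least $t/(200s^2)$. It is also at least $H^+(s)-2t/s^2$, and the two bounds combine. ∎

### 2.2 A Test Whose Cost Depends on Its Answer

**Lemma 7.** *For $0<s\le1$ and strengths $\ell^+,\ell^-\ge1$, there is a procedure $\mathrm{Test}(i,[x,x+s],\ell^+,\ell^-)$ that answers High or Low and has the following properties for all $y\ge0$.*

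- *If $\theta_i\le x-y$, then $\Pr[\mathrm{High}]\le\exp(-\ell^+(1+y/s)^2)$.*
- *If $\theta_i\ge x+s+y$, then $\Pr[\mathrm{Low}]\le\exp(-\ell^-(1+y/s)^2)$.*
- *For every $\theta_i$, the expected number of pulls is $O\big(s^{-2}(\ell^+\Pr[\mathrm{High}]+\ell^-\Pr[\mathrm{Low}])\big)$. If $\ell^+=\ell^-$, the number of pulls is always $\Theta(\ell^+s^{-2})$.*

The proof is in the Appendix. Every call to a subroutine uses fresh samples.

### 2.3 Estimating the Largest Shifted Mean

Median Elimination [9] returns, with probability $1-\delta'$, an arm within $\eta\le1$ of the best in a set $S$, using $O(|S|\eta^{-2}\log(1/\delta'))$ pulls. Its analysis uses only Hoeffding's tail bound, so it applies to sub-Gaussian rewards.

The routine $\mathrm{Track}(U,\beta)$ draws independent exponential variables $u_j$ of mean $\beta$, and subtracts $u_j$ from every reward of arm $j\in U$. Let $X=\max_{j\in U}(\theta_j-u_j)$, and call $X-\theta_j+u_j$ the *shifted gap* of $j$. Round $r=0,\dots,2L$ has two steps.

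1. Run Median Elimination on the surviving arms and sample the winner. This gives an estimate $\hat X_r$ within $2^{-r}$ of their largest shifted mean, except with probability $10^{-6}L^{-2}$.
2. Test each survivor on $[\hat X_r-3\cdot2^{-r},\hat X_r-2\cdot2^{-r}]$ with both strengths $C\Lambda$, and drop it on Low. Give up if no arm survives.

The run is *accurate* if $|\hat X_r-X|\le2^{-r}$ in every round.

**Lemma 8.** *(a) Let $d(D)=O(B)$ and $\gamma\ge1$, and let the $u_i$ be exponential with mean $\Omega(B/\gamma)$. Put $e_i=\max\{w,u_i-d_i\}$ for $i\in D$, and $e_i=u_i+d_i$ otherwise. Then $\mathbf E\sum_ie_i^{-2}=O(\min\{H,\gamma V\})$.*

*(b) Let $|U|\ge n-K$, $\beta=\Theta(B)$ and $F(x)=\sum_{j\in U}(\theta_j-x)_+$. Then $F(X)$ is exponential with mean $\beta$, and $X\ge\mu-w(1+F(X)/B)$. Track is accurate with probability at least $1-10^{-4}/L$.*

*(c) If in addition $d(U\cap I^+)=O(B)$, then with probability $0.999$ the rounds with $2^{-r}\ge w/20$ use $O(\Lambda(n+V))$ pulls.*

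*Proof.* (a) The density of $u_i$ is $O(\gamma/B)$. So $\mathbf Ee_i^{-2}\le\min\{d_i^{-2},O(\gamma/(Bd_i))\}$ outside $D$, and $\mathbf Ee_i^{-2}\le\min\{w^{-2},O(\gamma d_i/(Bw^2))\}$ on $D$. Sum these bounds using $|D|=O(t)$ and (2).

(b) We have $\Pr[X\le x]=e^{-F(x)/\beta}$, and $F$ is continuous and strictly decreasing wherever it is positive. This gives the law of $F(X)$. The set $U$ contains $t$ arms of index at most $K+t$, so $F(\mu-w-y)\ge ty\ge By/w$ for $y\ge0$. This gives the bound on $X$.

While the estimates are accurate, an arm of shifted gap at most $2^{-r}$ is dropped in round $r$ with probability at most $10^{-6}L^{-2}$. Apply this to the maximizer and take a union bound over the rounds.

(c) While the estimates are accurate, an arm of shifted gap at least $4\cdot2^{-r}$ survives round $r$ with probability at most $1/8$. Arm $j$ thus accounts for $O(\Lambda(1+\max\{X-\theta_j+u_j,w\}^{-2}))$ expected pulls. When $F(X)\le10\beta$ we have $X\ge\mu-O(w)$, so the maximum is $\Omega(e_j)$ with $D=U\cap I^+$. Apply (a) and Markov's inequality. ∎

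## 3 An Instance-Dependent Algorithm for Finding a Candidate

Algorithm 1 maintains a $K$-set $T$ and a shrinking interval that tracks $\mu$. Arms far from the interval are frozen on their current side. The confidence needed in a round depends on finer scales that have not yet been explored, so we set it from the fraction of the budget $M$ spent so far.

> **Algorithm 1: Partition$(M,\kappa)$**, for $M\ge n$ and $\kappa\in\{\Lambda,L\}$.
>
> Start with any $K$-set $T$, with $A^+=A^-=\emptyset$, $x=-1$ and $h^\pm_{-1}=0$. Let $\ell_0=C_2\kappa$ and $\phi(\xi)=C_2(\kappa+\min\{\xi,L\}+\ln\xi)$. For $k=0,1,\dots$:
>
> 1. Set $s=s_k=(2/3)^k$, $P=T\setminus A^+$ and $Q=T^c\setminus A^-$. Set $h_k^+=h_{k-1}^++|P|/s^2$ and $h_k^-=h_{k-1}^-+|Q|/s^2$.
> 2. If $k=L$ or $h_k^++h_k^->M$, return $(T,A^+,A^-)$. Otherwise set $\ell^\pm=\phi(M/h_k^\pm)$.
> 3. *Freeze.* Move each $i\in P$ to $A^+$ if $\mathrm{Test}(i,[x+4s,x+5s],\ell^+,\ell_0)$ is High. Move each $i\in Q$ to $A^-$ if $\mathrm{Test}(i,[x-2s,x-s],\ell_0,\ell^-)$ is Low.
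> 4. *Exchange* (skip if $Q=\emptyset$). Use $\mathrm{Test}(\cdot,[x+s,x+2s],\ell^+,\ell^-)$ at most once per arm. Scan $P$ until a Low appears, then scan $Q$ until a High appears, swap these two arms between $T$ and $T^c$, and repeat. Stop when a scan runs out of arms. If it was the scan of $P$, set $x\leftarrow x+s$.

**Lemma 9.** *Algorithm 1 uses $O(M\kappa)$ pulls in expectation. If $M\ge C_4G$, then with probability $0.99$ one of the following holds:*

- *(A) $R(T)\le9B$;*
- *(B) $w<B$, and $d(A^+\triangle I^+)\le C_3B$ or $d(A^-\triangle I^-)\le C_3B$.*

*If $\kappa=L$ and $M\ge C_4H$, then (A) holds with probability $0.99$.*

### 3.1 Correctness of Algorithm 1

*State $k$* is the moment of Step 2 in round $k$. Let $r_k=\max\{s_k,w\}$. An answer is *strong* if it freezes an arm or is given in Step 4.

By induction, at state $k$ every arm of $T$ has received a strong High on an interval whose left end is at least $x$. Likewise, every other arm has received a strong Low on an interval whose right end is at most $x+3s_k$. To start the induction, we count the true statements $\theta_i>-1$ and $\theta_i<2$ as such answers.

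An arm $i>K-t$ becomes *faulty* if it receives a strong High on an interval whose left end exceeds $\theta_i+w/4$. An arm $i\le K+t$ becomes faulty if it receives a strong Low on an interval whose right end is below $\theta_i-w/4$. State $k$ is *regular* if the faulty arms have total weight below 1 and
$$h_k^\pm\le C_1H^\pm(r_k)\,r_k^2/s_k^2,\qquad h_k^++h_k^-\ge H(r_k)/C_1. \tag{4}$$
State 0 is regular. For the analysis, we halt the run at the first irregular state.

**Consequences of regularity.** By (1), fewer than $t$ arms are faulty, and their $d_i$ sum to less than $B$. The set $T$ contains $t$ arms of index above $K-t$, and one of them is not faulty. Together with the mirror argument, this gives
$$x\le\mu+5w/4,\qquad x+3s_k\ge\mu-5w/4. \tag{5}$$
Hence all test intervals of round $k$ lie within $7r_k$ of $\mu$.

Call arm $i$ *distant* in round $k$ if $d_i>16r_k$. Its mean is then at least $d_i/2$ away from these intervals, and it is on its correct side unless it is faulty. A distant, unfrozen arm on its correct side is *late* if round $k$ fails to freeze it. By Lemma 7,
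$$\Pr[i\text{ is late in round }k]\le\exp\big(-\ell_0d_i^2/(4s_k^2)\big). \tag{6}$$
In particular:

(∗) At state $k\ge1$, every arm of $I^+\setminus A^+$ has $d_i\le24r_k$, or was faulty at state $k-1$, or was late in round $k-1$.

**Few arms become faulty.** Consider an executed round $k$. Let $\xi=M/h_k^+\ge1$ and $y\ge r_k$. Since $W^-(y)\le n/B\le M/(\epsilon K)$ and $h_k^+=O(K/\epsilon^2)$, we have $\ln W^-(y)=O(L+\ln\xi)$. The mirror bound holds because $W^+(y)\le1/\epsilon$.

If $M\ge G$, we have a second bound. By (4), $H(y)\le C_1M$ and $h_k^+\le C_1H^+(y)y^2/s_k^2$. Therefore
$$\ln W^-(y)\le\frac{G+C_0H(y)}{H^+(y)}=O(\xi y^2/s_k^2).$$
Use the first bound if $\xi\ge L$ or $\kappa=L$, and the second otherwise. Under either hypothesis of the lemma, we get
$$\ell^+y^2/s_k^2\ \ge\ C_2\cdot\Omega\big(\ln W^-(y)+\Lambda y^2/r_k^2\big), \tag{7}$$
where the hidden constant does not depend on $C_2$.

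One test makes an arm $i>K-t$ faulty through a High with probability at most $\exp(-\ell^+\max\{d_i,r_k\}^2/(64s_k)^2)$. This follows from Lemma 7, with margin $d_i/2$ for distant arms and $w/4$ for the others. Group these arms by the least $y\in\{r_k,2r_k,4r_k,\dots\}$ with $d_i\le y$. Each group has weight at most $W^-(y)+2\le3W^-(y)$.

Each arm is tested at most twice per round. By (7) and its mirror image, a round therefore adds expected faulty weight at most $10^{-3}/L$, if $C_2$ is large. So the faulty weight reaches 1 with probability at most $10^{-3}$.

**The bounds (4) persist.** At state $j$ we have $|P|\le|I^+\setminus A^+|$. By (∗), this is at most $2|\{i\in I^+:d_i\le24r_j\}|$ plus the number of top arms late in round $j-1$.

Summing a geometric series for each arm shows that the first part contributes $O(H^+(r_k)r_k^2/s_k^2)$ to $h_k^+$. By (6), the late arms contribute $O(e^{-\ell_0})H^+(r_k)$ in expectation. The same argument applies to $h_k^-$.

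For the lower bound, call arm $i$ *early* if it is frozen in a round with $s_j\ge3d_i$. By (5) this needs a wrong answer, so it has probability at most $Le^{-\ell_0}$. An arm that is not early contributes at least $\max\{d_i,r_k\}^{-2}/9$ to $h_k^++h_k^-$.

By Markov's inequality and a union bound over $k$, (4) ever fails with probability $O(L^2e^{-\ell_0})\le10^{-3}$. So all states are regular with probability at least $0.998$. We now examine the final state $k$.

**Case 1: $s_k\le w/8$.** Bottom arms in $T$ that are not faulty have mean at least $x-w/4$. Top arms outside $T$ that are not faulty have mean at most $x+3s_k+w/4$. These two bounds differ by less than $w$.

Let $m=|T\setminus I^+|$, and let $f\le t-1\le B/w$ be the number of faulty arms. If $m>f$, then $g_{m-f}<w$. So (3) gives $m\le2B/w$. By (5), every misplaced arm that is not faulty is within $2w$ of $\mu$. Hence $R(T)\le B+4mw\le9B$, which is (A).

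**Case 2: $s_k>w/8$.** Then $k<L$, so the budget was exceeded. With $r=r_k$, (4) gives $M<64C_1H(r)$. This is impossible if $M\ge C_4H$. If $M\ge C_4G$, it gives $H(r)>G\ge V$. Since $H(s)\le V$ for $s\ge B$, we conclude that $w\le r<B$.

By symmetry, assume $H^-(r)\ge H(r)/2$. Then for $y\ge r$,
$$\ln W^+(y)\le\frac{G+C_0H(y)}{H^-(y)}\le2(1+C_0)\frac{y^2}{r^2}. \tag{8}$$
Since $r<B$, we also have $d_i\le B\omega_i\max\{1,d_i/r\}$. We now bound the contributions to $d(I^+\setminus A^+)$ of the three kinds of arms in (∗).

- Arms with $d_i\le24r$ contribute at most $24B\,W^+(24r)=O(B)$.
- Faulty arms contribute less than $B$.
- Fix any $k$ with $r_k<B$ for which (8) holds. Summing (6) over dyadic groups shows that the top arms late in round $k-1$ contribute at most $10^{-3}B/L$ in expectation. With probability $0.999$, they contribute at most $B$ for all such $k$ at once.

Thus $d(I^+\setminus A^+)=O(B)$. Finally, $|A^+\setminus I^+|\le|I^+\setminus A^+|$. By (5), every bottom arm in $A^+$ that is not faulty has $d_i\le3w$. So $d(A^+\setminus I^+)\le B+3d(I^+\setminus A^+)$, which proves (B).

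### 3.2 Complexity of Algorithm 1

A round produces at most $|P|$ strong Highs and at most $2|Q|$ strong Lows, with sizes taken at Step 1. By Lemma 7, the total expected cost is at most a constant times the expectation of
$$\sum_\pm\sum_k(h_k^\pm-h_{k-1}^\pm)\,\phi(M/h_k^\pm)\ \le\ 2\int_0^M\phi(M/h)\,dh\ =\ O(M(\kappa+\ln L)).$$
Here $k$ ranges over the executed rounds. This completes the proof of Lemma 9. ∎

### 3.3 Filling the Remaining Places

In case (B) only a few places remain open. We fill them by random sampling, without examining every arm.

> **Algorithm 2: Fill$(A,M)$.** Let $a=K-|A|$, and return $A$ if $a=0$. Set $\eta=\min\{1,C_3B/a\}$ and $N=M/a$.
>
> 1. Run $\mathrm{Track}(A^c,1000C_3B)$ through the first round with $2^{-r}\le\eta$. Set $\lambda=\hat X_r-11\eta$.
> 2. Let $s_*$ be the smallest of $1,\frac12,\frac14,\dots$ that is at least $\max\{\eta,N^{-1/2}\}$. To *screen* an arm, test it on $[\lambda-s,\lambda]$ for $s=1,\frac12,\dots,s_*$, and reject it at the first Low. All strengths are $3\Lambda$, except that $\ell^+=3\Lambda+4Ns_*^2$ in the last test.
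> 3. Starting from $A$, repeatedly draw a uniformly random unselected arm, screen it, and select it if it passes. Stop when $K$ arms are selected.

**Lemma 10.** *Suppose $|A|\le K$, $w<B$, $d(A\triangle I^+)\le C_3B$ and $M\ge C_4G$. With probability $0.98$, Algorithm 2 returns a set $T$ with $R(T)\le C_5B$ after $O(\Lambda M)$ pulls.*

*Proof.* We have $a\le C_3B/w\le C_3t$, so $\eta\ge w$. With $C_4\ge32C_3$, (2) gives $N\ge32G/t\ge16/B^2$. Since $F(\mu)\le C_3B$, Lemma 8 shows that with probability $0.99$, Step 1 is accurate, costs $O(\Lambda G)$, and has $\mu-O(w)\le X\le\mu$. We assume this, so that $\mu-O(\eta)\le\lambda\le\mu-10w$.

Let $\pi_j$ be the probability that arm $j$ passes a screening. At all times, at least $z^-$ unselected arms have mean at least $\lambda$, and each of them has $\pi_j\ge1/2$. So, for each open place, a fixed arm is drawn at most $2/z^-$ times in expectation. Over all places this is $2a/z^-=O(1/W_0^-)$, by (2).

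Let $\sigma$ be the least $s$ with $W^-(s)\ge C_0W_0^-$. If there is none, put $\sigma=\infty$ and $H(\sigma)=0$. The definition of $G_2$ gives
$$H(\sigma)\le GW_0^-,\qquad 1\le\ln\frac{W^-(y)}{W_0^-}\le\frac{Ny^2}{32}\quad\text{for }y\ge\sigma. \tag{9}$$
Call a bottom arm *far* if $d_j\ge C\eta$, with $C$ so large that far arms have $\lambda-\theta_j\ge d_j/2\ge2\eta$. If a far arm has $d_j\ge\min\{B,\sigma\}$, then $Nd_j^2\ge16$. Hence $d_j/2\ge s_*$, and the last test gives $\pi_j\le e^{-Nd_j^2}$. In particular, every far arm satisfies $d_j\pi_j\le B\omega_j\sqrt{\pi_j}$.

*Regret.* We have $R(T)\le C_3B+d((T\setminus A)\cap I^-)$. Selected bottom arms that are not far contribute $O(a\eta)=O(B)$. By (9), far arms contribute in expectation at most
$$O\Big(\frac B{W_0^-}\Big)\Big(C_0W_0^-+\sum_{y=\sigma,2\sigma,4\sigma,\dots}W^-(2y)e^{-Ny^2/2}\Big)=O(B).$$

*Cost.* By Lemma 7, screening arm $j$ costs $O(N\pi_j)$ in expectation, plus a remainder of $O(\Lambda s_*^{-2})\le O(\Lambda N)$. The terms $N\pi_j$ add up to $O(N)$ per place, hence to $O(M)$.

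The top arms outside $A$ and the bottom arms with $d_j<\sigma$ number at most $C_3t+C_0tW_0^-=O(z^-)$. Their remainders total $O(a\Lambda N)=O(\Lambda M)$.

For any bottom arm, the remainder is also $O(\Lambda d_j^{-2})$. Indeed, $s_*=\Omega(d_j)$ if the arm is not far, and a far arm passes each test with $s\le d_j/2$ with probability at most $1/8$. So the remaining arms cost $O(\Lambda H(\sigma)/W_0^-)=O(\Lambda G)$. Markov's inequality finishes the proof. ∎

## 4 Verification and the Main Algorithm

Given a $K$-set $T$ and a number $\lambda$, define the *margin* of arm $i$ as $x_i=\theta_i-\lambda$ for $i\in T$, and $x_i=\lambda-\theta_i$ otherwise. Since $|T\setminus I^+|=|I^+\setminus T|$,
$$R(T)\le\sum_i(-x_i)_+ . \tag{10}$$
We first find a $\lambda$ for which few margins are small, and then check that the right side of (10) is small.

### 4.1 Choosing a Threshold

The routine $\mathrm{Threshold}(T)$ runs $\mathrm{Track}(T^c,\beta)$ with $\beta=10^4B$. In lockstep it runs the mirror image on $T$, which produces estimates $\hat Y_r$ of $Y=\min_{i\in T}(\theta_i+u_i)$. At the first round with $\hat Y_r-\hat X_r\ge8\cdot2^{-r}$, it returns $\lambda=(\hat X_r+\hat Y_r)/2$. If there is no such round, it gives up.

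**Lemma 11.** *(a) If $T$ is good, then with probability $0.99$ the routine uses $O(\Lambda(n+V))$ pulls and returns $\lambda$ with*
$$|\lambda-\mu|=O(w),\qquad\sum_i(w/3-x_i)_+=O(B). \tag{11}$$

*(b) For every $T$ and $\tau$, it returns a value within $\tau$ pulls with probability $O(\sqrt{\tau/(\Lambda V)}+1/L)$.*

*Proof.* Let $F'(y)=\sum_{i\in T}(y-\theta_i)_+$ be the mirror image of $F$.

(a) By Lemmas 6 and 8, with probability $0.99$ both runs are accurate, both obey the cost bound of Lemma 8(c), and $F(X),F'(Y)\in[10B,10^5B]$. As $F(\mu)+F'(\mu)=R(T)\le B$, we get $\mu-O(w)\le X<\mu<Y\le\mu+O(w)$.

Suppose $Y-X<w$. Since $F(X)-F(\mu)\ge9B$, more than $9B/w$ arms outside $T$ have mean above $X$. By Lemma 6, more than $7B/w$ of them are bottom arms. Likewise, more than $7B/w$ top arms have mean below $Y$. This contradicts (3), so $Y-X\ge w$.

The routine therefore returns by the first round with $2^{-r}\le w/10$. When it returns, $Y-X\ge6\cdot2^{-r}$, so $X+w/3\le\lambda\le Y-w/3$. The sum in (11) is then at most $F(X)+F'(Y)$.

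(b) Let $\zeta\ge1$. Except with probability $O(1/\zeta+1/L)$, both runs are accurate and $F(X),F'(Y)\le\zeta\beta$. If the routine then returns in round $r$, we have $Y-X\ge2^{-r}$. By Lemma 8(b), both $X$ and $Y$ are within $O(\zeta w)$ of $\mu$, and $2^{-r}=O(\zeta w)$.

An arm with $u_i\le\zeta d_i$ now has shifted gap $O(\zeta d_i)$. It is pulled $\Omega(\Lambda/(\zeta d_i)^2)$ times, unless it is wrongly dropped in a round $r'$ in which its shifted gap is at most $2^{-r'}$. Let $\Xi=\sum_i\mathbf 1\{u_i\le\zeta d_i\}d_i^{-2}$. Given the shifts, Markov's inequality shows that wrongly dropped arms account for half of $\Xi$ with probability $O(1/L)$.

We have $\mathbf E\Xi=\Omega(V)$. With $y=\zeta w/\beta$, we also have $\mathbf E\Xi\ge t(1-e^{-y})w^{-2}$ and $\mathrm{Var}\,\Xi\le e^{-y}w^{-2}\,\mathbf E\Xi$. Chebyshev's inequality gives $\Pr[\Xi<\mathbf E\Xi/2]\le4/(ty)=O(1/\zeta)$.

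So, except with probability $O(1/\zeta+1/L)$, returning takes $\Omega(\Lambda V/\zeta^2)$ pulls. Take $\zeta$ to be a small constant times $\sqrt{\Lambda V/\tau}$. The claim is trivial if this is below 1. ∎

### 4.2 Auditing the Margins

> **Algorithm 3: Audit$(T,\lambda,\delta')$.** Let $B^*=C_6B$ and $\gamma=16\ln(2/\delta')$. Draw independent exponential variables $u_i$ of mean $B^*/\gamma$, and set $S=\{1,\dots,n\}$.
>
> 1. For $k=0,1,\dots$, put $s=2^{-k}$ and $m_k=\lceil8s^{-2}(\gamma\min\{1,s/B^*\}+\ln(k+2))\rceil$. Compute the empirical margin $\hat x_i$ of each $i\in S$ from $m_k$ pulls, and remove $i$ from $S$ if $\hat x_i+u_i>s$. Leave the loop once $|S|\le10^{-5}\min\{\gamma,B^*/s\}$.
> 2. Recompute $\hat x_i$ for $i\in S$ from $m_k$ new pulls. Accept if $\sum_{i\in S}(-\hat x_i)_+\le B^*/64$.

**Lemma 12.** *For arbitrary real means and any $\lambda$, a set with $R(T)>B^*$ is accepted with probability at most $\delta'$. If $T$ is good and (11) holds, then with probability $0.99$ it is accepted after $O(\Lambda n+\gamma V+\Lambda\min\{H,\gamma V\})$ pulls.*

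*Proof.* If $S\ne\emptyset$ at Step 2, then $s<B^*$ and $m_k\ge\gamma/(sB^*)$. Hence at Step 2,
$$|S|/m_k\le10^{-5}(B^*)^2/\gamma,\qquad|S|/\sqrt{m_k}\le10^{-5}B^*. \tag{12}$$

*Correctness.* Suppose $R(T)>B^*$. Let $y_i=(-x_i)_+$ and $\rho_i=\gamma\min\{1,y_i/B^*\}$. By (10), $\sum_i\rho_i\ge\gamma$. Imagine Step 1 continued forever, and let $J$ be the set of arms with $y_i>0$ that are never removed. Different arms belong to $J$ independently.

The event $u_i\le y_i/2$ has probability at least $1-e^{-\rho_i/2}$. Given this event, arm $i$ is ever removed with probability at most
$$\sum_k\exp\big(-m_k(2^{-k}+y_i/2)^2/2\big)\le\sum_k(k+2)^{-4}e^{-\rho_i}\le e^{-\rho_i}/2.$$
With $v=e^{-\rho_i/8}$, it follows that
$$\mathbf E\,e^{-(1+\rho_i)\mathbf 1\{i\in J\}}\le1-(1-v^4)(1-v^8/2)^2\le v .$$
The last step uses $1-v^4\ge(1-v)(1+3v^8)$ and $(1+3z)(1-z/2)^2\ge1$ on $[0,1]$. So $\sum_{i\in J}(1+\rho_i)>\gamma/16$, except with probability $e^{-\gamma/16}$.

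At Step 2 we have $J\subseteq S$ and $|S|\le\gamma/32$, so this inequality forces $\sum_{i\in S}y_i>B^*/32$. By (12) and the sub-Gaussian tail bound, acceptance then has probability at most $e^{-\gamma}$. The total error is at most $\delta'$.

*Complexity.* Assume that $T$ is good and (11) holds. By (12), the sum in Step 2 has expectation at most $O(B)+10^{-5}B^*$. For large $C_6$, it causes rejection with probability at most $10^{-3}$. Step 2 costs no more than the last round of Step 1.

Call arm $i$ *hard* if $x_i+u_i<w/6$. By (11), there are $O(B/w)$ hard arms, and their expected number is $O(\gamma B/B^*)$. For large $C_6$, with probability $0.999$ their number is at most $\frac12\cdot10^{-5}\min\{\gamma,B^*/w\}$. In that case, hard arms are a minority of $S$ in every executed round with $s<w/2$. Up to a factor of 2, we may therefore ignore their pulls in those rounds.

Keeping an arm until $s$ has order $v$, where $\Omega(w)\le v\le1$, costs
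$$O\big(\gamma\min\{1,v/B\}v^{-2}+\Lambda v^{-2}\big). \tag{13}$$
For hard arms we take $v=w$. Any other arm survives a round with $s\le(x_i+u_i)/2$ with probability at most $1/16$, while $m_{k+1}\le7m_k$. So (13) bounds its expected cost with $v=\min\{1,x_i+u_i\}$. By (11), such an arm has $x_i+u_i=\Omega(e_i)$, in the notation of Lemma 8(a) with $D=T\triangle I^+$.

The first terms of (13) sum to $O(\gamma/w^2)$ over the $O(B/w)$ arms that are hard or in $D$, and to $O(\gamma V)$ over the rest. The second terms sum to $O(\Lambda\min\{\gamma,t\}/w^2)$ over the hard arms. Over the other arms, Lemma 8(a) bounds their expected sum by $O(\Lambda(n+\min\{H,\gamma V\}))$. Now apply (2) and Markov's inequality. ∎

### 4.3 The Main Algorithm

Take $C_5\ge9$ and $c=1/(C_5C_6)$. We run Partition and Fill at tolerance $c\epsilon$, and Threshold and Audit at tolerance $\epsilon/C_6$. This changes $H$, $V$, $L$ and $\Lambda$ only by constant factors.

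> **Algorithm 4.** For $\tau=n,2n,4n,\dots$, run the following stage. Abort any call that would exceed $\tau$ pulls, and skip calls with $M<n$.
>
> 1. With $M=\tau/(C_7\Lambda)$, compute $(T,A^+,A^-)=\mathrm{Partition}(M,\Lambda)$. Take as candidates $T$, $\mathrm{Fill}(A^+,M)$, and the complement of the output of the mirrored $\mathrm{Fill}(A^-,M)$.
> 2. Take the set $T$ from $\mathrm{Partition}(\tau/(C_7L),L)$ as a fourth candidate.
> 3. Run Threshold on each candidate. If it returns $\lambda$, run Audit with $\delta'=2^{-i}\delta$, where this is the $i$-th audit of the whole run. Output the first accepted candidate.

*Proof of Theorem 1.* By Lemma 12, the algorithm outputs a set with $R(T)>\epsilon K$ with probability at most $\sum_i2^{-i}\delta=\delta$.

Let $i_0$ be the number of audits in stages with $\tau<\Lambda V$. There are $O(L)$ such stages, since $V\le n/\epsilon^2$. Summing Lemma 11(b) over them gives $\mathbf E\,i_0=O(1)$.

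Condition on $i_0$. In a later stage $\tau$, every audit has index $i\le i_0+4\log_2(2\tau/(\Lambda V))$. Since $\Phi=\Omega(\Lambda(n+V))$, the cost bound of Lemma 12 is $O(\Phi+i\Lambda V)$.

Now let $\tau\ge C(\Phi+i_0\Lambda V)$. The cost bounds of Lemmas 11 and 12 are then below $\tau$. Also, one of the two calls to Partition meets the hypothesis of Lemma 9. By Lemmas 9 and 10 and Markov's inequality, with probability $0.95$ some candidate is good at tolerance $\epsilon/C_6$. So the stage ends the run with conditional probability at least $0.9$.

Each stage costs $O(\tau)$ pulls, and $\tau$ doubles between stages. The expected total is therefore $O(\Phi+\Lambda V\,\mathbf E\,i_0)=O(\Phi)$. ∎

## 5 A Lower Bound for Every Instance

Fix an $(\epsilon,\delta)$-correct algorithm for Gaussian arms, and let it first relabel the arms at random. It then treats arms symmetrically, and its cost equals the original average over orderings. Let $T$ be its output and $\tau_i$ the number of pulls of arm $i$. Put $N_i=\mathbf E_\theta\tau_i$ and $\bar N=\sum_iN_i$, which we may assume finite.

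By the chain rule (see [15]), the KL divergence from the run on $\theta$ to the run on $\theta'$ is $\frac12\sum_iN_i(\theta_i-\theta_i')^2$. We use two standard consequences of data processing. If an event has probabilities $p$ and $q$ under two laws, and $f$ takes values in $[0,1]$, then
$$\mathrm{KL}\ge p\ln\frac p{eq},\qquad\mathrm{KL}\ge\big(\sqrt{\mathbf Ef}-\sqrt{\mathbf E'f}\big)^2. \tag{14}$$
Theorem 2 follows from the next three lemmas.

### 5.1 The Cost of Verification

**Lemma 13.** $\bar N=\Omega(n+V\ln\delta^{-1})$.

*Proof.* Shift a uniformly random arm by $\pm(B+2)$, with a random sign. With probability at least $1-\bar N/n$ this arm is never pulled, and the output is then wrong for at least one of the two signs. Hence $\bar N\ge(1-2\delta)n$.

Call a vector $b\ge0$ *admissible* if every good $T$ omits a set $S'$ of at most $t$ arms with $\sum_{j\in S'}b_j\ge B$ and $b_j\ge\max\{w,\mu-\theta_j\}$ on $S'$. We claim that every admissible $b$ satisfies, for an absolute constant $c_1>0$,
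$$\sum_jN_jb_j^2\ge c_1\ln\delta^{-1}. \tag{15}$$

Form $\theta'$ by raising each arm $j$ by $11b_j$, independently with probability $1/2$. Given a good $T$, pair the arms of $S'$ with distinct arms of $T$ of index above $K-t$. These partners have means at most $\mu+w$.

With probability at least $1/4$, arm $j$ is raised and its partner is not, and then swapping them gains at least $9b_j$. With probability at least $1/7$, such pairs carry at least an eighth of $\sum_{S'}b_j$, and then $T$ is not good for $\theta'$.

So the output is wrong for $\theta'$ with probability at least $1/8$ when the algorithm runs on $\theta$, and at most $\delta$ when it runs on $\theta'$. Applying (14) to the joint law of $\theta'$ and the run gives (15).

The vector $b\equiv w$ is admissible, so $\bar N\ge c_1w^{-2}\ln\delta^{-1}$. Next, let $J$ consist of the bottom arms with $N_jd_j^2<c_1\omega_j\ln(\delta^{-1})/7$. Suppose $\omega(J)\ge6$, and choose $S\subseteq J$ with $6\le\omega(S)\le7$.

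By Lemma 6, a good $T$ omits arms of $S$ of total weight at least 1. By (1), at most $t$ of them suffice to reach that weight. So $b_j=d_j\mathbf 1\{j\in S\}$ is admissible, which contradicts (15). Hence $\omega(J)<6$, and
$$\sum_{j\in I^-}\omega_jd_j^{-2}\le\frac6{w^2}+\frac{7\bar N}{c_1\ln\delta^{-1}}=O\Big(\frac{\bar N}{\ln\delta^{-1}}\Big).$$
The mirror argument handles the top arms. ∎

### 5.2 The Cost of Excluding Many Arms

**Lemma 14.** *There is an absolute constant $C'$ such that $H^\pm(s)\ln W^\mp(s)\le C'(\bar N+H(s))$ for all $s\ge w$.*

We fix $C_0=\max\{C',(64e)^2\}$. The lemma then gives $G_1=O(\bar N)$.

*Proof.* By symmetry, consider $W=W^-(s)$, and let $m=\lfloor W^{1/5}\rfloor$. The claim is trivial for bounded $W$, so assume $m$ is large.

Let $q_i=\Pr[i\in T,\ T\text{ good}]$. Lemma 6 gives $\sum_{i\in I^-}\omega_iq_i\le5$. So at least $W/2$ bottom arms have $d_i\le s$ and $q_i\le10/W$. Their means lie in $[\mu-s,\mu]$, so $m+1$ of them lie in a common interval of length $s/m^3$. Let $x$ be a point of that interval.

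Fix any arm $j$ with $q_j\ge m^{-1/2}$, and put $\Delta=2\max\{d_j,s\}\ge|\theta_j-x|$. We show that
$$N_j=\Omega(q_j\Delta^{-2}\ln m). \tag{16}$$
Let $J$ consist of $m$ of the clustered arms other than $j$, and let $\mathcal F$ be the event $T\cap(J\cup\{j\})=\{j\}$. Then $\Pr[\mathcal F]\ge q_j-10m/W\ge3q_j/4$.

Put $n_0=\lfloor\Delta^{-2}\ln m\rfloor$. If $\Pr[\tau_j>n_0]\ge q_j/4$, then (16) holds. So assume $\Pr[\mathcal F,\ \tau_j\le n_0]\ge q_j/2$. Call the first $n_0$ rewards of an arm *initial*, and consider four laws.

- $P_0$ is the run on $\theta$ with the means in $J$ randomly permuted. By symmetry, this leaves the joint law of $\mathcal F$ and $\tau_j$ unchanged.
- $P_1$ is the same, except that the initial rewards of the arms in $J$ have mean $x$.
- $P_2$ has the same initial rewards as $P_1$, but assigns later means on demand. The arms of $J\cup\{j\}$ that exceed $n_0$ pulls receive, in order of arrival, the means of $J$ in random order, followed by $x$.
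- $P_3$ is the same as $P_2$, except that the initial rewards of $j$ also have mean $x$.

We have $\mathrm{KL}(P_0\|P_1)\le mn_0s^2/m^6$. By Pinsker's inequality, these two laws are within $m^{-2}$ in total variation. The laws $P_1$ and $P_2$ agree until arm $j$ exceeds $n_0$ pulls. Hence
$$P_2(\mathcal F)\ge q_j/4,\qquad\mathbf E_{P_2}\min\{\tau_j,n_0\}\le N_j+n_0m^{-2}.$$
Under $P_3$ the $m+1$ arms are exchangeable, so $P_3(\mathcal F)\le1/m$. Applying (14) to $P_2$ and $P_3$ gives
$$\frac{\Delta^2}2\,(N_j+n_0m^{-2})\ge\frac{q_j}4\ln\frac{q_jm}{4e},$$
which implies (16) for large $m$.

Now sum (16) over $j$, and bound the arms with $q_j<m^{-1/2}$ directly:
$$\ln m\sum_jq_j\max\{d_j,s\}^{-2}\le O(\bar N)+m^{-1/2}(\ln m)H(s).$$
By Lemma 6, the left side is $\Omega(H^+(s)\ln W)$. ∎

### 5.3 The Cost of Choosing from a Large Supply

**Lemma 15.** $G_2=O(\bar N)$.

*Proof.* By symmetry, take $s$ with $W:=W^-(s)\ge C_0W_0^-$. Then $s>10w$, and we may assume $s\le1$. Let $\alpha=\min_jN_j\max\{d_j,s\}^2$, attained at arm $j_0$. Then $\bar N\ge\alpha H(s)$.

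Let $h$ be an arm with $d_h\le s$. Changing $\theta_{j_0}$ to $\theta_h$ costs divergence at most $2\alpha$, and makes the two arms exchangeable. Suppose $f_h,f_{j_0}\in[0,1]$ are statistics that are exchanged by transposing the two arms. Applying (14) to each of them gives
$$\big|\sqrt{\mathbf Ef_h}-\sqrt{\mathbf Ef_{j_0}}\big|\le3\sqrt\alpha. \tag{17}$$

By averaging, some bottom arm $i$ with $d_i\le s$ satisfies
$$\Pr[i\in T,\ \omega(T\triangle I^+)\le8]\le8/W. \tag{18}$$
Put $p=z^+/(4|Z|)$, so that $p\ge t/(8z^-)\ge1/(8W_0^-)$. By Lemma 6, some $i'\in Z$ has $\Pr[i'\in T,\ T\text{ good}]\ge p$.

*The first term of $G_2$.* Let $f_h$ indicate that $h\in T$ and $\omega((T\triangle I^+)\setminus\{i,i',j_0\})\le5$. Then $\mathbf Ef_{i'}\ge p$ and $\mathbf Ef_i\le8/W\le p/4$. Using (17) for $h=i$ and $h=i'$ gives $\alpha=\Omega(p)$. Hence $\bar N=\Omega(H(s)/W_0^-)$.

*The second term of $G_2$.* If $\alpha\ge1/64$, then $H(s)=O(\bar N)$, and Lemma 14 with (2) gives $ts^{-2}\ln W=O(\bar N)$. So assume $\alpha<1/64$.

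Let $n_0=\lceil s^{-2}\rceil$ and $f_h=\min\{1,\tau_h/n_0\}$. Since $\mathbf Ef_{j_0}\le\alpha$, (17) gives $\mathbf Ef_i\le16\alpha$. In particular, $\Pr[\tau_i\ge n_0]\le1/4$. For $j\in Z$, let $q_j$ be the probability that $j\in T$, $T$ is good, and $\tau_i<n_0$. Lemma 6 gives $\sum_{j\in Z}q_j\ge z^+/4=p|Z|$.

Swap the means of $i$ and $j$, and cut the run off at the $n_0$-th pull of $i$. Since $\alpha\le s^2N_j$, the divergence is at most $2s^2(n_0\mathbf Ef_i+N_j)\le66s^2N_j$. By symmetry and (18), the event defining $q_j$ has probability at most $8/W$ after the swap. So (14) gives $66s^2N_j\ge q_j\ln(q_jW/(8e))$.

Summing over $Z$ and using convexity,
$$66s^2\bar N\ge\frac t4\ln\frac W{64eW_0^-}\ge\frac t8\ln\frac W{W_0^-}.$$
This proves the lemma, and with it Theorem 2. ∎

### 5.4 The Doubly Logarithmic Factor

*Proof of Proposition 4.* Let $\theta=(\Delta,0)$ with $\epsilon<\Delta\le1$. A tailored algorithm pulls both arms $\lceil Cj\Delta^{-2}\rceil$ times in round $j$, and outputs an arm as soon as it leads by $\Delta/2$. It is correct at every tolerance, so $\mathrm{OPT}(\theta,c\epsilon,\delta)=O(\Delta^{-2})$.

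Suppose one correct algorithm has stopping time $\tau$ with $\mathbf E_\theta\tau\le\rho\Delta^{-2}$ for all these $\Delta$. Comparing with $(0,\Delta)$ by Pinsker's inequality gives $\Pr_\theta[\tau\le\Delta^{-2}/100]\le1/4$. So the event $\Delta^{-2}/100<\tau\le4\rho\Delta^{-2}$ has probability at least $1/2$, and in particular $\rho=\Omega(1)$.

The divergence to the instance $(0,0)$ is at most $\rho/2$, so on that instance the event has probability $\Omega(e^{-\rho})$. Varying $\Delta$ gives $\Omega(L/\ln(\rho+2))$ disjoint events of this form. Their probabilities sum to at most 1, so $\rho=\Omega(\ln L)$. ∎

## 6 Conclusion and Future Work

We have bounded the complexity of every instance of top-$K$ identification under aggregate regret. The upper and lower bounds agree up to a factor $O(\log\log\epsilon^{-1})$ and a constant rescaling of $\epsilon$. The coefficient of $\log\delta^{-1}$ is $V$, which can be $K$ times smaller than the earlier hardness parameter.

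Our constants are large, and we have not tested the algorithm empirically. We do not know whether $c$ can be taken close to 1. It also remains open whether the unavoidable adaptation cost can be made additive, as it is for exact best-arm identification [2, 18].

## Appendix: Proof of Lemma 7

By symmetry assume $\ell^-\le\ell^+$, and let $J\ge0$ be least with $16^J\ell^-\ge\ell^+$. In stage $j=0,\dots,J$, take $m_j=\lceil C16^j\ell^-s^{-2}\rceil$ fresh samples, and answer Low if their mean is below $x_j=x+s/2+2^{-j}s/4$. Answer High if no stage answers Low.

In either error case of the lemma, $\theta_i$ is at least $(s+y)/4$ away from every $x_j$. The bound for High follows from the last stage. The bound for Low follows by summing over the stages.

For the cost, call stage $j$ *ambiguous* if $|\theta_i-x_j|<2^{-j}s/16$. At most one stage is ambiguous. In any other stage, the sample mean falls on the wrong side of $x_j$ with probability at most $2^{-j-5}$. Let $j_0$ be the first unambiguous stage with $x_{j_0}<\theta_i$, or $J+1$ if there is none.

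Reaching a stage $j<j_0$ requires at least $j-1$ wrong comparisons, which has probability at most $32^{-(j-1)}$. These stages therefore cost $O(m_0)=O(\ell^-s^{-2})$ in expectation. All stages from $j_0$ on are unambiguous and have $x_j<\theta_i$, so a run that reaches stage $j_0$ answers High with probability at least $1/2$. These stages cost $O(m_J\Pr[\mathrm{High}])=O(\ell^+s^{-2}\Pr[\mathrm{High}])$ in expectation. Since $\ell^-\le\ell^+$, the two bounds give the claim. ∎

## References

1. A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS 2011.
2. P. M. Aronow, N. Kallus, P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.
3. S. Bubeck, T. Wang, N. Viswanathan. Multiple identifications in multi-armed bandits. ICML 2013.
4. J. Chen, X. Chen, Q. Zhang, Y. Zhou. Adaptive multiple-arm identification. ICML 2017; arXiv:1706.01026.
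5. L. Chen, J. Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774, 2015.
6. L. Chen, J. Li, M. Qiao. Nearly instance optimal sample complexity bounds for top-k arm selection. AISTATS 2017.
7. S. Chen, T. Lin, I. King, M. Lyu, W. Chen. Combinatorial pure exploration of multi-armed bandits. NIPS 2014.
8. R. Degenne, W. Koolen. Pure exploration with multiple correct answers. NeurIPS 2019.
9. E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR 7, 2006.
10. R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. Ann. Math. Statist. 35, 1964.
11. C. A. R. Hoare. Algorithms 63 (Partition) and 65 (Find). Comm. ACM 4, 1961.
12. Z. Karnin. Verification based solution for structured MAB problems. NIPS 2016.
13. Z. Karnin, T. Koren, O. Somekh. Almost optimal exploration in multi-armed bandits. ICML 2013.
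14. J. Katz-Samuels, K. Jamieson. The true sample complexity of identifying good arms. arXiv:1906.06594, 2019.
15. E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR 17, 2016.
16. M. Simchowitz, K. Jamieson, B. Recht. The simulator: understanding adaptive sampling in the moderate-confidence regime. COLT 2017.
17. C. Tao, S. Blanco, J. Peng, Y. Zhou. Thresholding bandit with optimal aggregate regret. arXiv:1905.11046, 2019.
18. J. Yao, J. Zhao, X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.
19. Y. Zhou, X. Chen, J. Li. Optimal PAC multiple arm identification with applications to crowdsourcing. ICML 2014.
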